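# Approximation Error Bounds of Imitating Policies and Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Li and Yu showed that generative adversarial imitation has an error linear in the effective horizon $H$, both for policies and for environment models. Their bounds leave the approximation error of the learner's class unanalyzed, and this term could compound by itself. In this paper, we determine how much it compounds for classes that represent probabilities to relative precision $\epsilon$. For policies, the worst-case approximation error is of order $\epsilon\sqrt{\min\{H,\log v\}}$, where $v$ is the complexity of the discriminator class. Behavioral cloning in the same classes has error of order $\epsilon\sqrt H$. For environments, compounding is avoidable when the model evaluates one policy, but not when it evaluates two. We construct two policies with identical state distributions such that every model in the class misjudges one of them by order $\epsilon^2\sqrt H$ per step. This is tight up to a logarithm, and precision of order $H^{-1/4}$ is necessary and sufficient for any fixed number of policies larger than one.

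## 1 Introduction

Behavioral cloning (BC) fits the expert one step at a time, so its errors can accumulate along a trajectory [3]. Generative adversarial imitation learning (GAIL) [2] fits the whole state-action distribution. Xu, Li and Yu [1] bounded the value gap of GAIL by a multiple of
$$H\,\big(\mathrm{Appr}(\Pi)+\text{estimation error}+\text{optimization error}\big),$$
where $\mathrm{Appr}(\Pi)$ is the smallest discriminator distance attainable in the policy class $\Pi$. Treating the transition model as a dual agent, they also obtained a linear dependence on the model error when imitating environments.

They left the approximation ability of $\Pi$ for future work. It decides how far their conclusion reaches: if every policy in $\Pi$ is slightly wrong at every state, then $\mathrm{Appr}(\Pi)$ may contain the horizon factor that GAIL was meant to remove.

In this paper, we study this question for classes of relative precision $\epsilon$, such as softmax tables with quantized logits. The table lists worst-case value errors divided by $H$. Each entry is capped at a constant.

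| Imitated object | Learner | Error |
|---|---|---|
| Policy | BC | $\epsilon\sqrt H$ |
| Policy, discriminator complexity $v$ | best in class | $\epsilon\sqrt{\min\{H,\log v\}}$ |
| Environment, one policy | BC | $\epsilon\sqrt H$ |
| Environment, one policy | best in class | $\epsilon$ |
| Environment, two policies | best in class | $\epsilon+\epsilon^2\sqrt H$ |
| Environment, $K\ge H$ policies | best in class | $\epsilon H^{1/4}\sqrt{\min\{\log K,\sqrt H\}}$ |

All entries have matching upper and lower bounds up to absolute constants, except that the two-policy upper bound has an extra factor logarithmic in the number of state-action pairs. The BC rows are elementary and serve as baselines.

The upper bounds hold in every finite MDP, with no mixing or recoverability assumption. They rest on a bound for all minors of the sensitivity matrix of a Markov chain (Lemma 5), which lets us choose errors that cancel.

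## 2 Background

### 2.1 Markov Decision Process

An MDP has finite spaces $\mathcal S,\mathcal A$, transitions $M^*$, an initial distribution $d_{\rm init}$, a discount $\gamma$ and a reward with $|r|\le1$. Let $H=1/(1-\gamma)$. For a stationary policy $\pi$, put
$$d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad \rho_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad V_\pi=H\,\mathbb E_{\rho_\pi}[r].$$
A superscript $M$ indicates another transition model.

The symbols $\lesssim,\gtrsim$ hide absolute constants. Inequalities between vectors or matrices are entrywise. Throughout, $H\ge100$ and $0<\epsilon\le1/1120$.

### 2.2 Imitation Learning

**Behavioral cloning** minimizes $\mathbb E_{s\sim d_{\pi_E}}D_{\rm KL}(\pi_E(\cdot|s),\pi(\cdot|s))$ over $\Pi$, where $\pi_E$ is the expert.

**Generative adversarial imitation**, as analyzed in [1], minimizes the distance
$$d_{\mathcal D}(\rho_{\pi_E},\rho_\pi)=\sup_{D\in\mathcal D}\big(\mathbb E_{\rho_{\pi_E}}D-\mathbb E_{\rho_\pi}D\big).$$
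We assume $\mathcal D=-\mathcal D$ and $|D|\le1$. Then $H\,d_{\mathcal D}(\rho_{\pi_E},\rho_\pi)$ is the largest value gap over rewards in $\mathcal D$. We use the population version of the approximation error,
$$\mathrm{Appr}(\Pi)=\inf_{\pi\in\Pi}d_{\mathcal D}(\rho_{\pi_E},\rho_\pi).$$

We say that $\mathcal D$ has *complexity at most $v$* if its empirical Rademacher complexity is at most $\sqrt{v/m}$ on every sample of every size $m$. We always take $v\ge2$. One may take $v=2$ for $\{r,-r\}$, and $v=|\mathcal S||\mathcal A|$ for the class of all functions bounded by 1.

**Definition 1.** The class $\Pi$ is *$\epsilon$-fine* for $\pi_E$ if each state $s$ has a finite set of action distributions, called *admissible*, such that:

1. every admissible $p$ satisfies $|p-\pi_E(\cdot|s)|\le\epsilon\,\pi_E(\cdot|s)$;
2. $\pi_E(\cdot|s)$ is a convex combination of admissible distributions;
3. $\Pi$ contains every policy that uses an admissible distribution at each state.

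An $\epsilon$-fine model class $\mathcal M$ is defined in the same way, with $M^*(\cdot|s,a)$ in place of $\pi_E(\cdot|s)$.

**Example 1 (Quantized softmax).** Softmax tables with logits in $\frac\epsilon3\mathbb Z\cup\{-\infty\}$ are $\epsilon$-fine for every expert. To see this, round each positive $\pi_E(a|s)$ randomly and without bias to an adjacent power $w_a$ of $e^{\epsilon/3}$. Then $p=w/\|w\|_1$ is within a factor $e^{2\epsilon/3}$ of $\pi_E(\cdot|s)$. Moreover $\pi_E(\cdot|s)=\mathbb E[\|w\|_1\,p]$ with $\mathbb E\|w\|_1=1$.

## 3 Related Work

For imitating policies, Rajaraman et al. [4] studied minimax estimation errors. Foster, Block and Misra [5] showed that log-loss BC avoids compounding in the realizable case. Under misspecification, Rohatgi et al. [6] studied how closely a learner can compete with the best Hellinger error on trajectories available in the class. We bound the best available error itself, in the discriminator distance. Arguments at the level of trajectories give only $\epsilon\sqrt H$ here, because every policy in the class may be wrong at every step. Cao and Xie [7] quantize continuous actions rather than probabilities, and assume stable dynamics.

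For imitating environments, Lobel and Parr [8] gave the optimal form of the simulation lemma, and Jiang [9] constructed failures of multi-step model losses. O'Cinneide [10] showed that relative perturbations of size $\epsilon$ change a stationary distribution by a factor $e^{O(|\mathcal S|\epsilon)}$; see also [11]. These perturbation bounds concern the worst perturbation. We study the best one available in a class, and Theorem 2 has $\log|\mathcal S|$ in place of $|\mathcal S|$.

Our proofs borrow from discrepancy theory, which has also been applied to graph sparsification [20]. The use of minors and of bit-by-bit rounding goes back to Lovász, Spencer and Vesztergombi [12], and the pairing in Appendix B.4 is similar to that of [18]. The passage from minors to eigenvalues follows Matoušek [13] and Jiang and Reis [14]. Partial coloring is classical [15], potential-based versions appear in [16, 17], and Gaussian smoothing of potentials appears in [19]. The ingredients we add are the bound on minors for general Markov chains, its use in nonlinear rounding, and the lower bound constructions.

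## 4 Bounds on Imitating Policies

### 4.1 Imitating Policies with Behavioral Cloning

BC chooses the nearest distribution at each state, so all of its errors may point in the same direction.

**Lemma 1.** *If $\Pi$ is $\epsilon$-fine, every BC minimizer $\pi_I$ satisfies $V_{\pi_E}-V_{\pi_I}\le2\epsilon H^{3/2}$. There is an instance with $O(\sqrt H)$ states in which $V_{\pi_E}-V_{\pi_I}\gtrsim H\min\{1,\epsilon\sqrt H\}$.*

Appendix A contains the proof. The upper bound is the standard chain-rule estimate.

### 4.2 Imitating Policies with GAIL

We first show that the approximation error does compound.

**Theorem 1 (Lower bound).** *For all $H,\epsilon,v$, there are an MDP with two actions and deterministic transitions, an expert, an $\epsilon$-fine class $\Pi$, and a class $\mathcal D$ of complexity at most $v$, such that*
$$\mathrm{Appr}(\Pi)\gtrsim\min\Big\{1,\ \epsilon\sqrt{\min\{H,\log v\}}\Big\}.$$

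The proof is in Appendix B.1. The bound applies to every learner that returns a member of $\Pi$ and is judged uniformly over rewards in $\mathcal D$, even if it knows the expert and the transitions. When $v\ge2^H$, no such learner improves on the rate of BC.

The next theorem shows that no MDP is worse than this example.

**Theorem 2 (GAIL approximation).** *For every MDP, every $\epsilon$-fine $\Pi$, and every $\mathcal D$ of complexity at most $v$,*
$$\mathrm{Appr}(\Pi)\lesssim\epsilon\sqrt{\min\{H,\log v\}}.$$
*Moreover, some $\pi\in\Pi$ satisfies $|\log(d_\pi(s)/d_{\pi_E}(s))|\lesssim\epsilon\log(2|\mathcal S|)$ at every state visited by the expert, and this order is optimal.*

The proof occupies Appendices B.2–B.4. For fixed $v$, the first bound is independent of the horizon and of the numbers of states and actions. It gives a finite-sample guarantee with no unknown approximation term.

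**Corollary 1.** *In the setting of Theorem 2, let $\hat\rho$ be the empirical distribution of $m$ independent draws from $\rho_{\pi_E}$. Let $\pi_I$ minimize $d_{\mathcal D}(\hat\rho,\rho_\pi)$ over $\Pi$ up to $\hat\epsilon$. Then*
$$\mathbb E\sup_{r\in\mathcal D}(V_{\pi_E}-V_{\pi_I})\lesssim H\Big(\epsilon\sqrt{\min\{H,\log v\}}+\sqrt{v/m}+\hat\epsilon\Big).$$

A richer discriminator class therefore has a cost in approximation as well as in estimation, but only a logarithmic one. Whenever $m\ge v$, the precision error is amplified by at most $O(\sqrt{\log m})$.

Condition 2 of Definition 1 cannot be dropped, as the class containing only the BC policy of Lemma 1 shows. Condition 1 cannot be weakened to KL divergence $O(\epsilon^2)$. To see this, let the expert leave its initial state forever with probability $1/H$ per step. Let the available probabilities be $(1\pm\theta)/H$, where $\theta=\epsilon\sqrt H\le\frac12$. Both have KL error $O(\epsilon^2)$, but the initial state has mass $1/(1+\gamma(1\pm\theta))$, which is wrong by order $\epsilon\sqrt H$.

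## 5 Bounds on Imitating Environments

As in [1], the reward is known and a model is judged by policy evaluation. For policies $\pi_1,\dots,\pi_K$, define
$$\mathrm{Err}(M)=\frac1H\max_{i\le K}\big|V^M_{\pi_i}-V^{M^*}_{\pi_i}\big|.$$

### 5.1 Imitating Environments with Behavioral Cloning

Here BC minimizes the one-step KL error under the state-action distribution of the data-collecting policy.

**Lemma 2.** *Let $K=1$, let $\pi_1$ collect the data, and let $\mathcal M$ be $\epsilon$-fine. Every BC minimizer has $\mathrm{Err}\le2\epsilon\sqrt H$. In some instance it has $\mathrm{Err}\gtrsim\min\{1,\epsilon\sqrt H\}$.*

### 5.2 Imitating Environments with GAIL

Against one fixed policy, the model is an ordinary agent and Theorem 2 applies. A model used to compare policies must be accurate for at least two, and this changes the answer.

**Theorem 3 (Lower bounds).** *For all $H$ and $\epsilon$, each case below has an MDP, $K$ policies and an $\epsilon$-fine class $\mathcal M$ in which every $M\in\mathcal M$ satisfies the stated bound.*

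- (a) *For $K=1$: $\ \mathrm{Err}(M)\gtrsim\epsilon$.*
- (b) *For $K=2$: $\ \mathrm{Err}(M)\gtrsim\min\{1,\epsilon^2\sqrt H\}$.*
- (c) *For $K\ge H$: $\ \mathrm{Err}(M)\gtrsim\min\big\{1,\ \epsilon H^{1/4}\sqrt{\min\{\log K,\sqrt H\}}\big\}$.*

*In (b) and (c) there are $O(\sqrt H)$ states and three actions. In $M^*$, the policies have the same state distribution, and their state-action distributions agree within a factor of 3.*

The mechanism in (b) is a second-order effect. The environment tosses fair coins, and a model must give each coin a probability $p=(1\pm\epsilon)/2$. One policy benefits from heads and the other from tails. First-order errors can cancel across coins, but $4p(1-p)=1-\epsilon^2$ for either choice of $p$. This loss accumulates over order $\sqrt H$ coins.

**Theorem 4 (Upper bounds).** *For every MDP, any $K$ policies, and every $\epsilon$-fine $\mathcal M$:*

- (a) *If $K=1$, then $\inf_{\mathcal M}\mathrm{Err}\lesssim\epsilon$.*
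- (b) $\inf_{\mathcal M}\mathrm{Err}\lesssim K(\epsilon+\epsilon^2\sqrt H)\log(2K|\mathcal S||\mathcal A|)$.
- (c) $\inf_{\mathcal M}\mathrm{Err}\lesssim\epsilon H^{1/4}\sqrt{\min\{\log 2K,\sqrt H\}}$.

The results of this section are proved in Appendix C. They determine, up to constants, the precision needed to make $\mathrm{Err}$ a small constant. It is of order $1$ for one policy, $H^{-1/4}$ for any fixed $K\ge2$, and $H^{-1/2}$ for arbitrarily many.

Theorem 3(b) holds for every training objective, including adversarial training on data from both policies. It does not contradict Theorem 3 of [1], whose policy-divergence term is large here. It shows that the absence of compounding under one policy need not extend to a second, even when the data cover it well.

## 6 Conclusion

For classes of relative precision $\epsilon$, the approximation error of GAIL compounds by a worst-case factor $\sqrt{\min\{H,\log v\}}$. For environment models, polynomial compounding becomes unavoidable with two policies.

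Three questions remain. We do not know whether the logarithm in Theorem 4(b) is needed, or the exact rate when $K$ grows but stays below $H$. Theorem 2 is an existence result and does not say that gradient training finds the policy. Finally, Definition 1 requires independent choices at different states, which classes with shared parameters need not allow.

## A Analysis of Imitating Policies with BC

Distributions are row vectors. The *discounted distribution* of a stochastic matrix $P$ is $d=(1-\gamma)d_{\rm init}(I-\gamma P)^{-1}$.

### A.1 Error Propagation

**Lemma 3.** *Two chains $P,P'$ with the same initial law satisfy*
$$\|d-d'\|_1^2\le2H\,\mathbb E_{s\sim d}D_{\rm KL}(P(s,\cdot),P'(s,\cdot)).$$
*In particular, $|P-P'|\le\beta P'$ implies $\|d-d'\|_1\le\beta\sqrt{2H}$. Likewise, two policies satisfy $\|\rho_\pi-\rho_{\pi'}\|_1^2\le2H\,\mathbb E_{d_\pi}D_{\rm KL}(\pi(\cdot|s),\pi'(\cdot|s))$.*

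*Proof.* Let $k_i$ be the expected one-step divergence at time $i$. By the chain rule and data processing, the laws at time $t$ have divergence at most $\sum_{i\le t}k_i$. By convexity, the discounted laws have divergence at most $\sum_i\gamma^ik_i$. Now apply Pinsker's inequality. For the special case, use $D_{\rm KL}\le\chi^2\le\beta^2$. ∎

### A.2 The Ladder

Fix $\theta\in\{\gamma,\gamma^2\}$, and put $\lambda=4(1/\theta-1)$ and $L=\lfloor\lambda^{-1/2}\rfloor$. Since $4/H\le\lambda\le9/H$, we have
$$\sqrt H/6\le L\le\sqrt H/2,\qquad 1/4\le\lambda L^2\le1.$$

For $y\in[-\frac12,\frac12]^L$, consider a walk on $\{0,\dots,L\}$ started at $0$. From $i<L$ it moves up with probability $(1+y_i)/4$, moves to $\max\{i-1,0\}$ with probability $1/4$, and otherwise stays. Site $L$ is absorbing. Let $\tau$ be its hitting time and $\varphi(y)=\mathbb E\,\theta^\tau$.

**Lemma 4.** *We have $\varphi(0)\ge1/e$. There are $\alpha_i\ge0$, independent of $y$, with $\sum_i\alpha_i\ge L/66$ and*
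$$\varphi(y)\le\varphi(0)\prod_{i<L}(1+y_i)^{\alpha_i}.$$

*Proof.* Let $\psi_i=\mathbb E_i\theta^\tau/\varphi(y)$, $g_i=\psi_{i+1}-\psi_i$, $g_{-1}=0$ and $w_i=1/(1+y_i)$. Conditioning on the first step gives $g_i=w_i(g_{i-1}+\lambda\psi_i)$. Hence
$$\psi_0=1,\qquad \psi_{j+1}=\psi_j+\lambda\sum_{i\le j}\psi_i\,w_i\cdots w_j .$$
So $F(w)=\psi_L=1/\varphi(y)$ is a polynomial with nonnegative coefficients. It contains $\lambda w_i\cdots w_j$ for all $0\le i\le j<L$.

At $w=\mathbf 1$ we have $\psi_{j+1}\le(1+\lambda(j+1))\psi_j$, so $F(\mathbf 1)\le e^{\lambda L^2}\le e$.

The weighted AM–GM inequality over the monomials gives $F(w)\ge F(\mathbf 1)\prod_iw_i^{\alpha_i}$, where $\alpha_i=\partial_iF(\mathbf 1)/F(\mathbf 1)$. Finally,
$$\sum_i\alpha_i\ge\frac\lambda e\sum_{i\le j}(j-i+1)\ge\frac{\lambda L^3}{6e}\ge\frac L{66}.\qquad∎$$

### A.3 Proof of Lemma 1

An admissible $p$ has $D_{\rm KL}(\pi_E(\cdot|s),p)\le\epsilon^2/(1-\epsilon)\le2\epsilon^2$. The BC minimizer therefore has loss at most $2\epsilon^2$, and Lemma 3 gives the upper bound.

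For the lower bound, take the ladder with $\theta=\gamma$ and reward $\mathbf 1\{s=L\}$. There are two actions, which move up with probabilities $3/8$ and $1/8$. The expert is uniform. At each state the class gives the first action probability $(1+z)/2$, with $z\in\{-\epsilon/2,\epsilon\}$.

The KL loss is $-\frac12\log(1-z^2)$, so BC always chooses $z=-\epsilon/2$. This gives $y_i=-\epsilon/4$. Since $V=H\varphi(y)$, Lemma 4 bounds the gap below by $\frac He(1-e^{-\epsilon L/264})$. ∎

## B Analysis of Imitating Policies with GAIL

### B.1 Proof of Theorem 1

Take a binary tree of depth $\ell=\lfloor\min\{H,\log_2v\}\rfloor$, started at the root. The action $a\in\{0,1\}$ selects a child, and the leaves are absorbing. The expert is uniform, and $\Pi$ allows $\pi(1|s)=(1\pm\epsilon)/2$ at each state.

Let $\mathcal D$ consist of the functions of the state that are bounded by 1 and vanish off the leaves. If a sample visits leaf $s$ exactly $m_s$ times, its Rademacher complexity is at most $\frac1m\sum_s\sqrt{m_s}\le\sqrt{2^\ell/m}$. So $\mathcal D$ has complexity at most $v$.

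Fix $\pi\in\Pi$, and let $T$ be the total variation distance between its leaf law and the expert's. Let $\sigma(s)$ be the sign of $\pi(1|s)-\frac12$, and put
$$Z_t=\sum_{i<t}\sigma(s_i)\big(a_i-\tfrac12\big).$$
Let $\tau$ be the first $t\le\ell$ with $|Z_t|\ge\sqrt\ell$, or $\ell$ if there is none. Then $Z_\tau$ is a function of the leaf, and $|Z_\tau|\le2\sqrt\ell$.

Under the expert, $Z$ is a martingale. So $\mathbb EZ_\tau=0$, and Kolmogorov's inequality gives $\Pr(\tau<\ell)\le1/4$. Under $\pi$, each increment has conditional mean $\epsilon/2$. Therefore
$$4\sqrt\ell\,T\ \ge\ \mathbb E_\pi Z_\tau=\tfrac\epsilon2\,\mathbb E_\pi\tau\ \ge\ \tfrac{\epsilon\ell}2\big(\tfrac34-T\big).$$
Thus $T\ge\min\{1/4,\epsilon\sqrt\ell/16\}$. Since $\gamma^\ell\ge1/4$, we get $d_{\mathcal D}(\rho_{\pi_E},\rho_\pi)=2\gamma^\ell T\ge T/2$. ∎

### B.2 Minors of the Sensitivity Matrix

Let $P$ be stochastic with discounted distribution $d>0$, and let $G=(I-\gamma P)^{-1}$. A *move* is a state $s_j$ together with a row vector $b_j$ whose entries sum to zero. The *sensitivity matrix* of a family of moves is
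$$A(t,j)=\gamma\,d(s_j)\,(b_jG)(t)/d(t).$$
This is the derivative of $\log d(t)$ when row $s_j$ of $P$ changes in the direction $b_j$.

**Lemma 5.** *Suppose that $|b_j|\le\beta P(s_j,\cdot)$ for all $j$, and that each state has at most $n$ moves. Then every $k\times k$ minor of $A$ has absolute value at most $(8\beta\sqrt n)^k$.*

*Proof.* Fix a set $T$ of $k$ states and a set $J$ of $k$ moves. Let $W=T\cup\{s_j:j\in J\}$, so $|W|\le2k$.

*Step 1: restriction to $W$.* Before each transition, send the chain to an absorbing point $\circ$ with probability $1-\gamma$. Let $h(t,\cdot)$ be the law of the first point of $W\cup\{\circ\}$ visited from $t$, counting time zero. For $s\in W$ and $j\in J$, define vectors on $W\cup\{\circ\}$ by
$$Q(s,\cdot)=\gamma P(s,\cdot)h+(1-\gamma)\delta_\circ,\qquad c_j=\gamma\,b_jh.$$
Then $c_j$ sums to zero and $|c_j|\le\beta Q(s_j,\cdot)$.

For $w\in W$, the strong Markov property gives $G(t,w)=\sum_{w'\in W}h(t,w')G(w',w)$. With a subscript $W$ denoting restriction, it follows that
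$$G_W=(I-Q_W)^{-1},\qquad\gamma(b_jG)_W=(c_j)_WG_W,\qquad d_W=\nu G_W,$$
where $\nu=(1-\gamma)(d_{\rm init}h)_W\ge0$.

Put $\Lambda=\operatorname{diag}(d_W)(I-Q_W)$ and $B_j=d(s_j)(c_j)_W$. Then $A(t,j)=(B_j\Lambda^{-1})(t)$ for $t\in W$. Let $\Lambda'$ be $\Lambda$ with the rows in $T$ replaced by the rows $B_j$. The other rows of $\Lambda'\Lambda^{-1}$ are those of the identity, so
$$|\det A_{T,J}|=|\det\Lambda'|/|\det\Lambda|.$$

*Step 2: the denominator.* Define edge weights by $F(s,t)=d(s)Q(s,t)$ for $s\in W$ and $t\in W\cup\{\circ\}$, and by $F(\circ,t)=\nu(t)$ for $t\in W$. At every $s\in W$, the inflow and the outflow both equal $d(s)$.

Let $X$ have one row $e_s-e_t\in\mathbb R^W$ for each edge $(s,t)$, where $e_\circ=0$. Flow conservation gives
$$\Lambda+\Lambda^\top=X^\top\operatorname{diag}(F)X.$$
This matrix is positive definite because every $F(s,\circ)$ is positive. All minors of the incidence matrix $X$ are $0$ or $\pm1$. By Cauchy–Binet,
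$$\Sigma:=\sum_{|E|=|W|}|\det X_E|\prod_{e\in E}F(e)=\det(\Lambda+\Lambda^\top)\le2^{|W|}\det\Lambda.$$
The last step is the Ostrowski–Taussky inequality. Indeed, if $U$ is the symmetric part of $\Lambda$, then $U^{-1/2}\Lambda U^{-1/2}$ is the identity plus a skew-symmetric matrix, so its determinant is at least 1.

*Step 3: the numerator.* Row $s$ of $\Lambda$ equals $\sum_tF(s,t)(e_s-e_t)$. Since $c_j$ sums to zero, $B_j=-\sum_td(s_j)c_j(t)(e_{s_j}-e_t)$. Hence $\Lambda'=RX$, where each row of $R$ is supported on the edges leaving one state. Its entries are bounded in absolute value by $F(e)$, or by $\beta F(e)$ for the $k$ new rows.

A state with $k_s$ moves in $J$ owns at most $k_s+1$ rows of $R$. For an edge set $E$ of size $|W|$, the matrix $R_E$ is either singular or, after reordering, block diagonal with one square block per state. Factoring $F(e)$ out of each column and applying Hadamard's inequality to each block gives
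$$|\det R_E|\le\beta^k\prod_{e\in E}F(e)\prod_s(k_s+1)^{(k_s+1)/2}\le(2\beta\sqrt n)^k\prod_{e\in E}F(e).$$
Here we used $(k_s+1)^{k_s+1}\le2^{k_s}(2n)^{k_s}$. By Cauchy–Binet again,
$$|\det\Lambda'|\le(2\beta\sqrt n)^k\,\Sigma\le(8\beta\sqrt n)^k\det\Lambda.\qquad∎$$

### B.3 Rounding a Markov Chain

For $x\in[-1,1]^J$, let $P_x$ be obtained from $P$ by adding $x_jb_j$ to row $s_j$ for each move $j\in J$. In this subsection we assume that, throughout the cube, $P_x$ is stochastic, has discounted distribution $d_x>0$, and satisfies the hypothesis of Lemma 5. We also assume
$$\kappa:=8\beta\sqrt n\le1/70.$$
Let $A_x$ be the sensitivity matrix at $x$. A coordinate is *fractional* if $|x_j|<1$. Products and quotients of vectors are entrywise.

The following identity replaces linearity. For $u=A_x\xi$,
$$d_{x(\eta)}=d_x(1+\eta u),\qquad\text{where }\ x_j(\eta)=x_j+\frac{\eta\,\xi_j}{1+\eta u(s_j)}.\tag{1}$$
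It holds whenever $1+\eta u>0$ and $P_{x(\eta)}$ is stochastic. To verify it, expand
$$\big(d_x(1+\eta u)\big)(I-\gamma P_{x(\eta)})=(1-\gamma)d_{\rm init}+\eta\Big[(d_xu)(I-\gamma P_x)-\gamma\sum_j\xi_jd_x(s_j)b_j\Big].$$
The bracket vanishes by the definition of $A_x$.

**Lemma 6.** *Let $\Phi$ be smooth on positive vectors. Let $y$ maximize $\|y\|_2^2-\Phi(d_y)$ over a face of the cube, and suppose that $y$ has $k\ge1$ fractional coordinates. For every probability vector $q$ on the states, there is a subspace $V$ of dimension greater than $k/2$ such that every unit $\xi\in V$, with $u=A_y\xi$, satisfies*
$$\sum_tq(t)u(t)^2\le\frac{60\kappa^2}k,\qquad\nabla^2\Phi(d_y)[d_yu,d_yu]\ge\frac12.$$

*Proof.* Restrict $A_y$ to the fractional columns. Let $q'$ be the law of $s_j$ for a uniformly chosen fractional $j$. Put $\bar q=(q+q')/2$ and $C=A_y^\top\operatorname{diag}(\bar q)A_y$.

By Cauchy–Binet and Lemma 5, each principal minor of $C$ of order $i$ is at most
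$$\kappa^{2i}\sum_{|T|=i}\prod_{t\in T}\bar q(t)\le\kappa^{2i}/i!.$$
The sum of these minors is the $i$-th elementary symmetric function of the eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$. Hence
$$\lambda_i^{\,i}\le\binom ki\frac{\kappa^{2i}}{i!}\le\Big(\frac{e^2k\kappa^2}{i^2}\Big)^i.$$
For $i=\lceil k/2\rceil$ this gives $\lambda_i\le30\kappa^2/k$.

Let $V$ be spanned by the eigenvectors $i,\dots,k$. For unit $\xi\in V$ we obtain the first claim. We also obtain $\sum_ju(s_j)^2\le60\kappa^2$, where the sum is over fractional $j$.

For small $|\eta|$, the curve (1) through $y$ stays in the face. Along it, the second derivative of $\|y(\eta)\|_2^2$ at zero is
$$\sum_j\big(2\xi_j^2-4y_j\xi_ju(s_j)\big)\ge\sum_j\big(\xi_j^2-4u(s_j)^2\big)\ge1-240\kappa^2\ge\tfrac12.$$
Since $d_{y(\eta)}$ is affine in $\eta$, maximality gives the second claim. ∎

The *face of $x$* is obtained by fixing the coordinates of $x$ that are not fractional. If $x$ has $k$ fractional coordinates, a maximizer $y$ on this face satisfies
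$$\Phi(d_y)\le\Phi(d_x)+k.\tag{2}$$

**Lemma 7.** *Suppose that at each $d=d_y$ there is a probability vector $q$ with $\nabla^2\Phi(d)[du,du]\le a\sum_tq(t)u(t)^2$ for all $u$. If $x$ has $k\ge1$ fractional coordinates, then some vertex $y$ satisfies*
$$\Phi(d_y)\le\Phi(d_x)+240a\kappa^2(1+\log_2k).$$

*Proof.* Apply Lemma 6 to $k\Phi/(240a\kappa^2)$ on the face of $x$. If the maximizer has $k'\ge1$ fractional coordinates, then $\frac12\le k/(4k')$, so $k'\le k/2$. By (2), $\Phi$ increases by at most $240a\kappa^2$. Repeat this at most $1+\log_2k$ times. ∎

For a symmetric class $\mathcal F$ of state functions bounded by 1, write $\|d\|_{\mathcal F}=\sup_{f\in\mathcal F}\sum_td(t)f(t)$. Let $g$ be a standard Gaussian vector.

**Lemma 8.**

(i) *If $\mathbb E\|\sqrt\nu\,g\|_{\mathcal F}\le\sqrt v$ for every probability vector $\nu$, then some vertex $y$ has $\|d_y-d_{\mathbf 0}\|_{\mathcal F}\lesssim\kappa\sqrt{\log v}$.*

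(ii) *Some vertex $y$ has $\|\log(d_y/d_{\mathbf 0})\|_\infty\lesssim\kappa\log(2n|\mathcal S|)$.*

*Proof.* (i) Let $x$ have $k\ge1$ fractional coordinates. We first find $y$ with at most $k/2$ fractional coordinates and
$$\|d_y-d_x\|_{\mathcal F}\le140\kappa\sqrt{v/k}.\tag{3}$$

Put $\nu=d_x$, $N(h)=\|\sqrt\nu\,h\|_{\mathcal F}$ and $N_\zeta(h)=\mathbb EN(h+\zeta g)$. For $\zeta>0$, the function $N_\zeta$ is smooth and convex, with $N_\zeta\ge N$ and $N_\zeta(0)\le\zeta\sqrt v$. It is $\sqrt v$-Lipschitz in $\zeta$. The heat equation $\partial_\zeta N_\zeta=\zeta\operatorname{tr}\nabla^2N_\zeta$ therefore gives $\operatorname{tr}\nabla^2N_\zeta\le\sqrt v/\zeta$.

Take $\zeta=70\kappa/\sqrt k$ and
$$\Phi(d)=k\Big(\frac{\|h\|_2^2}{2400\kappa^2}+\frac{N_\zeta(h)}{\zeta\sqrt v}\Big),\qquad h=\frac{d-\nu}{\sqrt\nu}.$$
Let $y$ maximize $\|y\|_2^2-\Phi(d_y)$ on the face of $x$. By (2), $\Phi(d_y)\le2k$. This gives (3), and also $\|h\|_2^2\le4800\kappa^2\le1$ at $d_y$.

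Suppose that $y$ has more than $k/2$ fractional coordinates. Apply Lemma 6 with $q$ proportional to $d_y^2/\nu$, whose total mass is $1+\|h\|_2^2\le2$. Then $\dim V>k/4$, and the map $\xi\mapsto d_yu/\sqrt\nu$ has squared operator norm at most $240\kappa^2/k$ on $V$. Averaging the Hessian inequality over an orthonormal basis of $V$ gives
$$\frac12\le240\kappa^2\Big(\frac2{2400\kappa^2}+\frac1{\zeta^2\dim V}\Big)\le\frac15+\frac{960}{4900}<\frac12,$$
a contradiction.

Starting from $\mathbf 0$, apply (3) as long as $k>v$. Since $k$ at least halves each time, the errors sum to $O(\kappa)$. If fractional coordinates remain at the resulting point $x$, apply Lemma 7 with $\Phi(d)=\sum_td(t)\log(d(t)/d_x(t))$, $q=d$ and $a=1$. By Pinsker's inequality, this adds $O(\kappa\sqrt{\log v})$ in $\ell_1$ norm.

(ii) Let $R=d/d_{\mathbf 0}$ and $\Phi(d)=\log\sum_t\big(R(t)^{1/\kappa}+R(t)^{-1/\kappa}\big)$. The hypothesis of Lemma 7 holds with $a=2/\kappa^2$ and $q$ proportional to the summands. So some vertex has
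$$\Phi\le\log(2|\mathcal S|)+480\big(1+\log_2(n|\mathcal S|)\big).$$
Finally, $\|\log R\|_\infty\le\kappa\Phi$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Lemma 3, any admissible policy has error $O(\epsilon\sqrt H)$. It remains to prove the logarithmic bounds. All policies below have the expert's support, so we discard the states that the expert never visits.

*The state functions.* Let $\mathcal F$ consist of the functions $s\mapsto\sum_a\pi_E(a|s)D(s,a)$ with $D\in\mathcal D$. Fix a probability vector $\nu$, and take samples whose empirical laws converge to $\nu(s)\pi_E(a|s)$. The central limit theorem, with uniformly bounded second moments, turns the Rademacher bound into
$$\mathbb E\sup_{D\in\mathcal D}\sum_{s,a}\sqrt{\nu(s)\pi_E(a|s)}\,g_{s,a}D(s,a)\le\sqrt v.$$
The variables $g_s=\sum_a\sqrt{\pi_E(a|s)}\,g_{s,a}$ are independent standard Gaussians. Given them, $g_{s,a}$ has mean $\sqrt{\pi_E(a|s)}\,g_s$. Jensen's inequality now gives the hypothesis of Lemma 8(i).

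*Halving lists.* At each state choose a list of $2^\ell$ admissible distributions, allowing repetition, whose average approximates $\pi_E(\cdot|s)$. For large $\ell$, continuity makes the state distribution of the averaged policy $\epsilon$-close to $d_{\pi_E}$, both in $\ell_1$ norm and in logarithmic ratio.

Suppose that the lists have length $2n$. Split each into $n$ pairs $(p_j^+,p_j^-)$, and set
$$\pi_x(\cdot|s)=\frac1n\sum_{j:\,s_j=s}\Big(\frac{1+x_j}2\,p_j^++\frac{1-x_j}2\,p_j^-\Big).$$
At $x=\mathbf 0$ this is the current average. At a vertex it is the average of a list of length $n$. The corresponding moves are
$$b_j=\frac1{2n}\sum_a\big(p_j^+(a)-p_j^-(a)\big)M^*(\cdot|s_j,a).$$
If $P_E$ is the expert's chain, then $|b_j|\le\frac\epsilon nP_E(s_j,\cdot)$ and $P_x\ge(1-\epsilon)P_E$. So Appendix B.3 applies with $\beta=2\epsilon/n$ and $\kappa=16\epsilon/\sqrt n\le1/70$.

Apply Lemma 8(i) for $n=2^{\ell-1},\dots,2,1$. The errors form a geometric series. We end with a policy $\pi\in\Pi$ such that $\|d_\pi-d_{\pi_E}\|_{\mathcal F}\lesssim\epsilon\sqrt{\log v}$. Since $\|\pi(\cdot|s)-\pi_E(\cdot|s)\|_1\le\epsilon$,
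$$d_{\mathcal D}(\rho_{\pi_E},\rho_\pi)\le\epsilon+\|d_\pi-d_{\pi_E}\|_{\mathcal F}\lesssim\epsilon\sqrt{\log v}.$$

Using Lemma 8(ii) instead gives a total of order $\sum_n\epsilon n^{-1/2}\log(2n|\mathcal S|)\lesssim\epsilon\log(2|\mathcal S|)$, where $n$ ranges over powers of two. For optimality, take the tree of Appendix B.1 with any depth $\ell$, and follow the learner's less likely action at each node. The leaf reached has probability ratio $(1-\epsilon)^\ell$. ∎

*Proof of Corollary 1.* The triangle inequality gives
$$d_{\mathcal D}(\rho_{\pi_E},\rho_{\pi_I})\le\mathrm{Appr}(\Pi)+2d_{\mathcal D}(\rho_{\pi_E},\hat\rho)+\hat\epsilon.$$
By symmetrization, $\mathbb E\,d_{\mathcal D}(\rho_{\pi_E},\hat\rho)\le2\sqrt{v/m}$. ∎

## C Analysis of Imitating Environments

A model $M$ and a policy $\pi$ define a *pair chain* on $\mathcal S\times\mathcal A$ with transitions $M(s'|s,a)\pi(a'|s')$. Its discounted distribution is $\rho_\pi^M$. For convex combinations of admissible models, we restrict this chain to the pairs reachable under $M^*$. Rows at other pairs have no effect.

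### C.1 Proofs of Theorem 3 and Lemma 2

*Proof of Theorem 3.* For (a), let a fair coin lead from an initial state with reward 0 to absorbing states with rewards $\pm1$. Models with probabilities $(1\pm\epsilon)/2$ have $\mathrm{Err}=\gamma\epsilon$.

For (b) and (c), use the ladder with $\theta=\gamma^2$. The states are the sites $0,\dots,L$ and the pairs $(i,c)$ with $i<L$ and $c=\pm1$. The process starts at site $0$.

- From site $i<L$, the next state is $(i,c)$ with probability $(1+cz_i)/2$. All policies below take the same fixed action at sites.
- From $(i,c)$, the actions *up*, *down* and *stay* lead to the sites $i+1$, $\max\{i-1,0\}$ and $i$.
- Site $L$ is absorbing with reward 1. All other rewards are 0.

The true model has $z=0$. The class consists of the models with $z\in\{\pm\epsilon\}^L$, and it represents all other rows exactly.

For $\sigma\in\{\pm1\}^L$, the policy $\pi_\sigma$ at $(i,c)$ goes up with probability $(2+\sigma_ic)/8$, goes down with probability $1/4$, and otherwise stays. Every two steps then make one step of the ladder with $y_i=\sigma_iz_i/2$.

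In the true model, the state distribution does not depend on $\sigma$, and action probabilities differ by a factor of at most 3. Every $\pi_\sigma$ has true value $V^*=H\varphi(0)\ge H/e$. By Lemma 4,
$$V^z_{\pi_\sigma}\le V^*\prod_i(1+\sigma_iz_i/2)^{\alpha_i}.\tag{4}$$

(b) Multiply (4) for $\sigma=\mathbf 1$ and $\sigma=-\mathbf 1$. For every $z$, the product of the two model values is at most $(V^*)^2(1-\epsilon^2/4)^{L/66}$. So one of them is at most $V^*e^{-\epsilon^2L/528}$. Since $L\ge\sqrt H/6$, the claim follows.

(c) We have $K/L\ge2\sqrt K\ge20$. Hence
$$B=\min\{L,\lfloor\log_{11}(K/L)\rfloor\}\gtrsim\min\{\sqrt H,\log K\}.$$
Split the sites below $L$ into $B$ blocks, each of size at most $2L/B$.

Fix $z$ and draw $\sigma$ uniformly. For a block $I$, put $Y_I=\sum_{i\in I}\alpha_iz_i\sigma_i$. Then $\mathbb EY_I^4\le3(\mathbb EY_I^2)^2$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32>1/11$,
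$$Y_I\le-\tfrac12(\mathbb EY_I^2)^{1/2}\le-\frac\epsilon2\sqrt{\frac B{2L}}\sum_{i\in I}\alpha_i.$$
The blocks are independent. So with probability at least $11^{-B}$,
$$\sum_i\alpha_iz_i\sigma_i\le-\epsilon\sqrt{LB}/187.$$

Now draw $K\ge L\,11^B$ independent sign vectors. The probability that all of them fail for some $z$ is at most $2^Le^{-L}<1$. Fix a family for which this does not happen. By (4), every model then gives one of these $K$ policies a value of at most $V^*e^{-\epsilon\sqrt{LB}/374}$. ∎

*Proof of Lemma 2.* The BC loss is at most $2\epsilon^2$, so Lemma 3 applied to the pair chain gives the upper bound. For the lower bound, use the construction above with $z_i\in\{-\epsilon/2,\epsilon\}$ and $\sigma=\mathbf 1$. BC selects $z_i=-\epsilon/2$, and the calculation of Appendix A.3 applies. ∎

### C.2 Proof of Theorem 4(a) and (b)

(a) Following [1], view $(s,a)$ as a state and $s'$ as an action, after which $a'$ is drawn from $\pi_1$. Then $\mathcal M$ is an $\epsilon$-fine policy class for the expert $M^*$. Apply Theorem 2 with $\mathcal D=\{r,-r\}$.

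(b) We use Theorem 1.1 of [14]: if every $k\times k$ minor of a real $m_1\times m_2$ matrix $A$ is at most $\Delta^k$ in absolute value, for all $k$, then some $x\in\{\pm1\}^{m_2}$ has $\|Ax\|_\infty\lesssim\Delta\sqrt{\log(2m_1)\log(2m_2)}$.

Let $Z=|\mathcal S||\mathcal A|$. Halve lists of admissible next-state distributions as in Appendix B.4, starting with error at most $\epsilon$ for all $K$ policies. At list length $2n$, let $A^i$ be the sensitivity matrix of the pair chain of $\pi_i$ at $\mathbf 0$, with zero columns for unreachable pairs.

Stack these $K$ matrices. By Lemma 5 and Laplace expansion along the $K$ row blocks, the minors of order $k$ are at most $(16K\epsilon/\sqrt n)^k$. So one vertex $x$ satisfies
$$\max_i\|A^ix\|_\infty\le U_n:=CK\epsilon n^{-1/2}\log(2nKZ)$$
for an absolute constant $C$. Summing over powers of two gives $\sum_nU_n\lesssim K\epsilon\log(2KZ)$. If this sum exceeds $1/2$, the theorem follows from $\mathrm{Err}\le2$. So assume that every $U_n\le1/2$.

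Fix $i$. Let $P^*$ be its true pair chain, and let $\rho_x$ be the discounted distribution of $P_x$. Put $u=A^ix$ and $y_j=x_j/(1+u(s_j))$, where $s_j$ is now a pair. Then $|y_j-x_j|\le2U_n$, so
$$|P_y-P_x|\le2\epsilon U_nP^*\le4\epsilon U_nP_x.$$
In particular $P_y$ is stochastic, and (1) gives $\rho_y=\rho_{\mathbf 0}(1+u)$. By Lemma 3,
$$\|\rho_x-\rho_{\mathbf 0}\|_1\le\|\rho_y-\rho_{\mathbf 0}\|_1+\|\rho_x-\rho_y\|_1\le U_n\big(1+4\epsilon\sqrt{2H}\big).$$
Summing over $n$ completes the proof. ∎

### C.3 Proof of Theorem 4(c)

By Lemma 3, every admissible model has $\mathrm{Err}\le\epsilon\sqrt{2H}$. For the other bound, draw the row $p_w$ of each pair $w=(s,a)$ independently from its admissible set, with $\mathbb Ep_w=M^*_w:=M^*(\cdot|w)$.

*Changing one row.* Fix a policy $\pi$ and put $f(M)=V_\pi^M/H$. Let $\mathcal C_w$ be the convex hull of the admissible rows at $w$. Consider any $M$ with $M_w\in\mathcal C_w$ for all $w$, and let $M^{w\leftarrow p}$ be $M$ with row $w$ replaced by $p\in\mathcal C_w$.

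This replacement is a move $j$ of the pair chain with $\beta=3\epsilon$. The Sherman–Morrison formula gives
$$f(M^{w\leftarrow p})-f(M)=\frac{g_w(p)}{1-A(w,j)},\qquad g_w(p)=\sum_t\rho_\pi^M(t)A(t,j)r(t).\tag{5}$$
Here $g_w(p)$ is the directional derivative of $f$, and it is affine in $p$. Lemma 5 with $k=n=1$ gives $|A(t,j)|\le24\epsilon\le\frac12$.

Let $m_w=\max_{p\in\mathcal C_w}|g_w(p)|$. We claim that
$$m_w\le24\epsilon,\qquad\sum_wm_w\le3\epsilon\sqrt{2H}.\tag{6}$$
The first bound is immediate. For the second, perturb all rows at once by $\pm\eta(p-M_w)$, choosing $p$ and the sign so that row $w$ contributes $m_w$ to the derivative. By Lemma 3, $f$ changes by at most $3\epsilon\eta\sqrt{2H}$. Now let $\eta\downarrow0$.

Put $\omega=288\epsilon^2\sqrt{2H}$.

*Bias.* Let $M_\tau$ use $p_w$ with probability $\tau$ and $M_w^*$ otherwise, independently for each $w$. With fresh copies $p'_w$,
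$$\frac d{d\tau}\mathbb Ef(M_\tau)=\mathbb E\sum_w\Big(f\big(M_\tau^{w\leftarrow p'_w}\big)-f\big(M_\tau^{w\leftarrow M^*_w}\big)\Big).$$
Apply (5) at $M_\tau$ to both terms. Each fraction differs from its numerator by at most $48\epsilon\,m_w$. The numerators cancel in expectation, because $g_w$ is affine and $\mathbb Ep'_w=M_w^*$. By (6), the derivative is at most $\omega$ in absolute value. Hence $|\mathbb Ef(M_1)-f(M^*)|\le\omega$.

*Fluctuation.* We use Theorem 6.7 of [21]. Let $Y$ be a function of independent variables, and let $Y_w$ be its infimum over the $w$-th variable. If $\sum_w(Y-Y_w)^2\le\omega$ always holds, then $\Pr(Y>\mathbb EY+t)\le e^{-t^2/(2\omega)}$.

By (5) and (6), both $f$ and $-f$ meet this condition, since $\sum_w(2m_w)^2\le\omega$. A union bound over the $K$ policies shows that, with probability at least $1/2$,
$$\mathrm{Err}(M_1)\le\omega+\sqrt{2\omega\log(4K)}.$$
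If $\omega\le1$, this is $O(\epsilon H^{1/4}\sqrt{\log2K})$. If $\omega>1$, the same bound follows from $\mathrm{Err}\le2$. ∎
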